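\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\U}{\mathbb{U}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\D}{\mathbb{D}}

\title{A sharp horizon law for output regulation MPC\\ of stable nonlinear plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the model predictive control (MPC) scheme that minimizes the predicted output error plus $R$ times the squared input increments over $N$ steps, and corrects its predictions by the measured output bias. It uses no terminal ingredients, artificial reference or target calculation. We consider smooth, incrementally stable nonlinear models with box input constraints and no hard state constraints, and we assume that the MPC problem is solved globally. The constant reference may be unreachable. The steady-state cost may be nonconvex, provided its minimizer is unique and satisfies a second-order condition.

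For large $N$ and $R$, we show that global convergence is decided by comparing $N/\sqrt R$ with a number $\tau_c$, which is given explicitly in terms of the steady-state cost. If $N/\sqrt R\geq\tau>\tau_c$, all closed-loop solutions converge exponentially to one stable, nearly optimal steady state. This holds under small plant-model mismatch, and the error tends to zero whenever the plant has a zero-error steady state. If $N/\sqrt R\leq\tau<\tau_c$ and the stationary points of the steady-state cost are nondegenerate, the closed loop has a nonoptimal equilibrium even with an exact model. If the minimizer is the only stationary point, no condition on the ratio is needed, so one horizon serves all large weights. The results carry over to periodic signals if the problem is solved once per period.
\end{abstract}

\section{Introduction}
\subsubsection*{Motivation}
Industrial MPC commonly minimizes the predicted output error together with a penalty on input moves, and corrects the prediction by the measured output bias~\cite{qin}. K\"ohler, M\"uller and Allg\"ower~\cite{KMA} proved that this cost achieves constrained nonlinear output regulation for constant and periodic signals. The regulator equations must be strictly feasible, but they never have to be solved. The authors name two weaknesses relative to tracking MPC~\cite[Sec.~VI]{KMA}: a long horizon may be needed, and guarantees for unreachable references are hard to obtain. Robust regulation is left to future work.

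Behind these points lies a basic tuning question. For which horizons $N$ and weights $R$ does this simple scheme find the best operating point? We answer it for stable plants, when $N$ and $R$ exceed fixed constants.

\subsubsection*{Related work}
Horizon bounds for MPC without terminal ingredients rest on cost controllability and detectability~\cite{KMA,grimm,KZG}. They require a reachable reference, and their constants deteriorate as $R$ grows, since optimal transients become slow. Arbitrary horizons are known to work in two other situations. One is a stable plant with a large penalty on the distance to the \emph{known} steady-state input~\cite[Rk.~4]{KZG}. The other is a minimum phase plant with a small input penalty~\cite{westenbroek}. Stabilization by detuning is classical for unconstrained linear plants~\cite{garcia}. With constraints, move suppression was combined with an end condition in~\cite{genceli}.

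An unreachable reference leads to an economic MPC problem~\cite{rawlings}. Without terminal ingredients, the standard theory assumes strict dissipativity and yields practical stability for long horizons~\cite{gruene,KMA19}. A linear end penalty restores asymptotic stability if the optimal multiplier is known~\cite{zanon}. The modified end penalty of~\cite{alamir} gives practical stability without knowledge of the optimum. Tracking MPC handles unreachable references through additional decision variables~\cite{limon,soloperto}, see also~\cite{immpc} for linear output regulation.

For plant-model mismatch, \cite{kuntz} proves stability of a nonlinear offset-free design with a target calculation and constraint back-offs. The periodic design of~\cite{pabon} is offset-free under the assumption that the closed loop converges and the constraints become inactive.

For fixed $N$ and $R\to\infty$, the scheme resembles feedback optimization with time-scale separation~\cite{hauswirth}. Our analysis has to be uniform over all ratios $N/\sqrt R$. The variational problem that appears in the limit is related to control formulations of global optimization~\cite{bardi}. We also use the rotated cost of~\cite{diehl} and exponentially weighted energy estimates in the manner of Agmon~\cite{agmon}.

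\subsubsection*{Contribution}
We consider a smooth, incrementally stable model with box input constraints and no hard state constraints, and globally optimal MPC solutions. The steady-state cost $\varphi$ is assumed to have a unique minimizer that satisfies a second-order condition. We do not assume reachability, convexity, dissipativity or stable zero dynamics, and constraints may be active at the optimum. We define a number $\tau_c$ from $\varphi$ alone and prove the following for $N$ and $R$ above constants that depend on the problem and on $\tau$.
\begin{enumerate}[label=\alph*)]
\item If $N\geq\tau\sqrt R$ with $\tau>\tau_c$, the error feedback loop converges globally and exponentially to a stable equilibrium. It tolerates a small mismatch whose size is independent of $N$ and $R$. The limit is nearly optimal, and regulation is exact whenever the plant has a zero-error steady state (Theorem~\ref{thm:main}).
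\item If $N\leq\tau\sqrt R$ with $\tau<\tau_c$ and the stationary points of $\varphi$ are nondegenerate, the nominal loop has a nonoptimal equilibrium (Theorem~\ref{thm:converse}).
\item If $\varphi$ has only one stationary point, statement a) holds with no relation between $N$ and $R$ (Theorem~\ref{thm:main}, Corollary~\ref{cor:convex}).
\end{enumerate}
If the steady-state map is injective with full column rank, the hypotheses on $\varphi$ in a) and b) hold for almost every reference (Proposition~\ref{prop:generic}). We are not aware of an earlier exact threshold for global convergence of this scheme.

\subsubsection*{Outline}
Section~\ref{sec:setup} describes the scheme and defines $\tau_c$. Section~\ref{sec:open} derives estimates for the optimization problem. Sections~\ref{sec:above} and~\ref{sec:below} treat horizons above and below the threshold. Special cases and examples follow in Sections~\ref{sec:special} and~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

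\subsubsection*{Notation}
We use the Euclidean norm and write $\|y\|_Q^2=y^\top Qy$ and $a_+=\max\{a,0\}$. For an index set $A$, $u_A$ is the corresponding subvector. Closed-loop signals are written $x(t),u(t)$, and predicted signals $x_k,u_k$.

\section{Output regulation MPC and the critical horizon}
\label{sec:setup}
Section~\ref{sec:setup_1} introduces the controller and the class of plants. Section~\ref{sec:setup_2} studies the steady-state problem and defines the threshold.

\subsection{Setup and MPC scheme}
\label{sec:setup_1}
The input is confined to a compact box $\U\subset\mathbb R^m$ with nonempty interior. Only the regulation error $y(t)\in\mathbb R^p$ of the plant is measured. The controller runs a model with state $x\in\mathbb R^n$ in parallel to the plant and records the output bias:
\begin{align}
\label{eq:model}
x(t+1)=f(x(t),u(t)),\qquad d(t+1)=y(t)-h(x(t),u(t)).
\end{align}
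Constant references and disturbances enter through $d$. Periodic signals are treated in Section~\ref{sec:periodic}. The stage cost of main interest is
\begin{align}
\label{eq:tracking}
\ell(x,u,d)=\|h(x,u)+d\|_Q^2,\qquad Q\succ0.
\end{align}
Unless stated otherwise, $\ell$ is arbitrary and may contain economic terms or smooth soft constraints. The maps $f,h,\ell$ are $C^2$ for all $x,d$ and all $u$ in a neighbourhood of $\U$.

Given $N\in\mathbb N$, a scalar $R\geq1$ and the previous input $v\in\U$, the MPC problem is
\begin{align}
\label{eq:MPC}
V(x,v,d):=\min_{\mathbf u\in\U^N}J(\mathbf u),\qquad
J(\mathbf u):=\sum_{k=0}^{N-1}\left(\ell(x_k,u_k,d)+R\|\Delta_k\|^2\right),
\end{align}
where $x_0=x$, $x_{k+1}=f(x_k,u_k)$, $u_{-1}=v$ and $\Delta_k=u_k-u_{k-1}$. With~\eqref{eq:tracking}, this is the cost of~\cite[Sec.~IV]{KMA} for period one. We call $\mathbf u$ a \emph{plan}. The input $u(t)$ is the first element of any optimal plan for $(x(t),u(t-1),d(t))$.

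\begin{assumption}
\label{ass:stable}
(Incrementally stable model) There are $c_s\geq1$ and $\rho\in(0,1)$ such that any two model trajectories with the same inputs in $\U$ satisfy $\|x_k-x_k'\|\leq c_s\rho^k\|x_0-x_0'\|$.
\end{assumption}

\begin{assumption}
\label{ass:mismatch}
(Mismatch of level $\varepsilon$ around an offset $d^\circ$) There is a map $\mathcal D:\U^{\mathbb N}\to\mathbb R^p$ with
\[
\|\mathcal D(a)-d^\circ\|\leq\varepsilon,\qquad
\|\mathcal D(a)-\mathcal D(b)\|\leq\varepsilon\sum_{j\geq0}\rho^j\|a_j-b_j\|,
\]
such that every run of plant and model satisfies
\begin{align}
\label{eq:bias}
d(t+1)=\mathcal D(u(t),u(t-1),\dots)+r(t),\qquad r(t)=O(\rho^t).
\end{align}
Here $u(t):=u(-1)$ for $t<-1$, and the constant in $O(\rho^t)$ may depend on the run.
\end{assumption}

Stable plants without state constraints are also the setting of the error feedback analysis in~\cite[App.~B]{KMA}. The offset $d^\circ$ can be large and is unknown to the controller. A plant that equals the model up to this offset and its initial state has $\varepsilon=0$. In general, plant and model need not have the same order.

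A \emph{solution} is any sequence $(x,u,d)$ that satisfies the model dynamics, the MPC law and~\eqref{eq:bias}. The data $x(0)\in\mathbb R^n$, $u(-1)\in\U$, $d(0)\in\mathbb R^p$ and the transient $r(t)=O(\rho^t)$ are arbitrary. A solution shifted forward in time is again a solution.

\subsection{Steady states and the critical horizon}
\label{sec:setup_2}
By Assumption~\ref{ass:stable}, an iterate of $f(\cdot,u)$ is a contraction. Hence each $u\in\U$ has a unique steady state $x_s(u)$. There $\partial_xf$ has spectral radius at most $\rho$, so $x_s$ is $C^2$. Define
\[
\varphi(u,d):=\ell(x_s(u),u,d),\qquad \varphi(u):=\varphi(u,d^\circ),\qquad \varphi^*(d):=\min_{u\in\U}\varphi(u,d).
\]
The symbol $\nabla\varphi$ denotes the gradient in $u$.

A point $v\in\U$ is \emph{stationary} if $\langle\nabla\varphi(v),u-v\rangle\geq0$ for all $u\in\U$. For such a point, let $A(v)$ be the set of indices with $\partial_i\varphi(v)\neq0$. These coordinates are at a bound. Let $H(v)$ be the Hessian of $\varphi$ in the remaining coordinates. We call $v$ \emph{nondegenerate} if the remaining coordinates lie strictly between their bounds and $H(v)$ is nonsingular. Conditions on $H(v)$ are void if no coordinate remains.

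\begin{assumption}
\label{ass:optimum}
(Regular optimum) The function $\varphi$ has a unique minimizer $u^\circ$ on $\U$, and $H(u^\circ)\succ0$.
\end{assumption}

Assumptions~\ref{ass:stable} and~\ref{ass:optimum} are in force until the end of Section~\ref{sec:below}.

\begin{lemma}
\label{lem:static}
There are a closed ball $\D$ around $d^\circ$ and $c,\eta_0>0$ with the following properties. For $d\in\D$, $\varphi(\cdot,d)$ has a unique minimizer $u^*(d)$, which tends to $u^\circ$ as $d\to d^\circ$. For $u\in\U$ and $\delta=u-u^*(d)$,
\begin{align}
\label{eq:growth}
\varphi(u,d)-\varphi^*(d)&\geq c\|\delta\|^2,\\
\label{eq:star}
\langle\nabla\varphi(u,d),\delta\rangle&\geq c\|\delta\|^2\quad\text{if }\|\delta\|\leq\eta_0.
\end{align}
\end{lemma}
\begin{proof}
Let $A=A(u^\circ)$, with complement $B$. By compactness, every minimizer $u^*$ of $\varphi(\cdot,d)$ is close to $u^\circ$ if $d$ is close to $d^\circ$. Near $(u^\circ,d^\circ)$, the derivatives $\partial_i\varphi$, $i\in A$, keep their sign and are bounded away from zero. Thus $u^*_A=u^\circ_A$. Optimality gives $\langle\nabla_B\varphi(u^*,d),\delta_B\rangle\geq0$. For small $\delta$ we obtain
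\[
\langle\nabla\varphi(u,d),\delta\rangle\geq c\|\delta_A\|+c\|\delta_B\|^2-C\|\delta_A\|\|\delta_B\|
\]
with constants $c,C>0$, which yields~\eqref{eq:star}. Integration along segments gives~\eqref{eq:growth} for $\|\delta\|\leq\eta_0$, and hence uniqueness. For $\|\delta\|>\eta_0$ and small $\D$, the left side of~\eqref{eq:growth} is bounded away from zero.
\end{proof}

For $v\neq u^\circ$ and $\varphi(u^\circ)\leq E<\varphi(v)$, let
\[
\mathcal L(v,E):=\inf_z\int\sqrt{(\varphi(z)-E)_+}\,\|\dot z\|\,ds,
\]
where $z$ ranges over the Lipschitz paths in $\U$ from $v$ to the set $\{\varphi\leq E\}$. This is the Jacobi--Agmon distance to that set. Define
\begin{align}
\label{eq:tau_c}
\tau(v):=\inf_{\varphi(u^\circ)\leq E<\varphi(v)}\frac{2\mathcal L(v,E)}{\varphi(v)-E},\qquad
\tau_c:=\sup\{\tau(v)\mid v\neq u^\circ\text{ stationary}\},
\end{align}
with $\tau_c:=0$ if $u^\circ$ is the only stationary point. Thus $\tau(v)$ is the price of reaching a better level divided by the saving per unit time. The next proposition makes this precise. For a Lipschitz path $z:[0,\tau]\to\U$ with $z(0)=v$, put
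\[
I_\tau(z):=\int_0^\tau\left(\varphi(z)-\varphi(v)+\|\dot z\|^2\right)ds.
\]

\begin{proposition}
\label{prop:tau}
Let $v\neq u^\circ$ and $\tau>0$.
\begin{enumerate}[label=(\alph*)]
\item If $\tau>\tau(v)$, some path has $I_\tau(z)<0$.
\item If $\tau<\tau(v)$, every nonconstant path has $I_\tau(z)>0$.
\item We have $\tau(v)>0$ if and only if $v$ is stationary. Moreover, $\tau_c<\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Choose $E$, a path to $\{\varphi\leq E\}$ and $\theta>0$ with
\[
2\int\sqrt{(\varphi(z)-E)_++\theta}\,\|\dot z\|\,ds<\tau(\varphi(v)-E).
\]
Reparametrize it so that $\|\dot z\|^2=(\varphi(z)-E)_++\theta$. Cut it at time $\tau$, or let it rest at its end point until that time. Then $\varphi(z)-E+\|\dot z\|^2\leq2\|\dot z\|^2$ almost everywhere, and hence $I_\tau(z)<0$.

(b) Suppose $z$ is nonconstant and $I_\tau(z)\leq0$. Then $E:=\min_s\varphi(z(s))<\varphi(v)$, and
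\[
\tau(\varphi(v)-E)\geq\int_0^\tau\left(\varphi(z)-E+\|\dot z\|^2\right)ds\geq2\mathcal L(v,E).
\]
Thus $\tau\geq\tau(v)$.

(c) If $v$ is not stationary, a descent segment of small length $s$ lowers $\varphi$ by order $s$ and has $\mathcal L=O(s^{3/2})$. Hence $\tau(v)=0$. If $v$ is stationary, then $\varphi(u)\geq\varphi(v)-C\|u-v\|^2$ on $\U$. Since $\int\|z-v\|^2\leq\tau^2\int\|\dot z\|^2$, we get $I_\tau\geq0$ for small $\tau$, and (a) gives $\tau(v)>0$.

By~\eqref{eq:star}, the stationary points other than $u^\circ$ form a compact set. On this set $\varphi-\varphi(u^\circ)$ is bounded away from zero. Taking $E=\varphi(u^\circ)$ and straight paths shows $\tau_c<\infty$.
\end{proof}

\section{Uniform estimates for the MPC problem}
\label{sec:open}
All estimates in this section are expressed through
\[
L:=\min\{N,\sqrt R\},
\]
which satisfies $L/R\leq1/L$. We first relate the predicted cost to $\varphi$. Then we show that optimal plans vary slowly, and finally we bound the value function.

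Exchanging the inputs one step at a time and using Assumption~\ref{ass:stable} gives
\begin{align}
\label{eq:fading}
\|x_k-x_k'\|\leq c_s\rho^k\|x_0-x_0'\|+C\sum_{j<k}\rho^{k-j}\|u_j-u_j'\|,
\end{align}
where $C$ depends on a bound for the trajectory $x'$. Taking a steady state for $x'$ shows that all trajectories eventually remain in one closed ball $\X$. It also shows that trajectories starting in $\X$ are uniformly bounded. We choose $\X$ to contain all steady states in its interior.

Fix $\gamma\in(\rho,1)$. From now on, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $N$, $R$, the plan, or the data $x\in\X$, $v\in\U$, $d\in\D$. All lemmas refer to such data.

\subsection{Gradient of the predicted cost}
Let $F:=\sum_{k=0}^{N-1}\ell(x_k,u_k,d)$ and $g_k:=\nabla_{u_k}F$. For a sequence $\delta$, put
\[
\Gamma_k(\delta):=\sum_{i=1}^{N-1}\gamma^{|k-i|}\|\delta_i-\delta_{i-1}\|,\qquad
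e_k(\delta):=(\gamma^k+\gamma^{N-k})\|\delta_k\|+\Gamma_k(\delta).
\]
A plan is \emph{$\eta$-close to} $\hat v\in\U$ if $\|x-x_s(\hat v)\|$, $\|d-d^\circ\|$ and all $\|u_k-\hat v\|$, $-1\leq k<N$, are at most $\eta$.

\begin{lemma}
\label{lem:gradient}
(a) Every plan satisfies $\|\nabla_xF\|\leq C$, $\|g_k\|\leq C$ and
\begin{align}
\label{eq:gradient}
\|g_k-\nabla\varphi(u_k,d)\|\leq C\left(\gamma^k\|x-x_s(u_k)\|+\gamma^{N-k}+\Gamma_k(\mathbf u)\right).
\end{align}
(b) Every plan satisfies
\begin{align}
\label{eq:reduced}
\Big|J(\mathbf u)-J(v,\dots,v)-\sum_k\left(\varphi(u_k,d)-\varphi(v,d)+R\|\Delta_k\|^2\right)\Big|\leq C\sum_k\|\Delta_k\|.
\end{align}
(c) Fix $\hat v\in\U$. There is a function $\omega$, independent of $N$ and $R$, with $\omega(\eta)\to0$ as $\eta\to0$, such that the following holds. If two plans are $\eta$-close to $\hat v$ and $\delta_k=u_k-u_k'$, then
\begin{align}
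\label{eq:hessian}
\|g_k-g_k'-\nabla^2\varphi(\hat v)\delta_k\|\leq\omega(\eta)\|\delta_k\|+C\left(e_k(\delta)+\gamma^k\|x-x'\|+\|d-d'\|\right).
\end{align}
\end{lemma}
\begin{proof}
\textbf{Part I. }
Let $A_k,B_k$ be the Jacobians of $f$ along the plan. With $p_N=0$, the adjoint equations are
\[
p_k=\nabla_x\ell+A_k^\top p_{k+1},\qquad g_k=\nabla_u\ell+B_k^\top p_{k+1},\qquad\nabla_xF=p_0.
\]
By Assumption~\ref{ass:stable}, a product of $j$ consecutive $A_k$ has norm at most $c_s\rho^j$. Hence $p_k$ and $g_k$ are bounded.

Regard $p_N$ as a further variable in a fixed ball, and let $M^k$ be the Hessian of $\ell+p_{k+1}^\top f$ at stage $k$. First variations, marked by dots, satisfy
\begin{align}
\label{eq:variation}
\begin{split}
\dot x_{k+1}&=A_k\dot x_k+B_k\dot u_k,\\
\dot p_k&=A_k^\top\dot p_{k+1}+M^k_{xx}\dot x_k+M^k_{xu}\dot u_k+M^k_{xd}\dot d,\\
\dot g_k&=B_k^\top\dot p_{k+1}+M^k_{ux}\dot x_k+M^k_{uu}\dot u_k+M^k_{ud}\dot d.
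\end{split}
\end{align}
We have $\sum_{i\geq\max\{j,k\}}\rho^{i-k}\rho^{i-j}\leq C\rho^{|k-j|}$. Therefore the derivatives of $g_k$ with respect to $u_j$, $x$, $p_N$ and $d$ are bounded by $C\rho^{|k-j|}$, $C\rho^k$, $C\rho^{N-k}$ and $C$, respectively.

Let $\lambda(u,d):=(I-\partial_xf^\top)^{-1}\nabla_x\ell$, evaluated at $(x_s(u),u,d)$. For the constant plan $u$ with $x=x_s(u)$ and $p_N=\lambda(u,d)$, every $g_k$ equals $\nabla\varphi(u,d)$. We apply the mean value inequality between the given data and these data with $u=u_k$. Together with
\begin{align}
\label{eq:increments}
\sum_{j=0}^{N-1}\rho^{|k-j|}\|\delta_j-\delta_k\|\leq C\Gamma_k(\delta),
\end{align}
which holds for every sequence, this proves (a).

\textbf{Part II. }
The left side of~\eqref{eq:reduced} equals $|\Theta(\mathbf u)-\Theta(v,\dots,v)|$ with $\Theta:=F-\sum_k\varphi(u_k,d)$. Integrating~\eqref{eq:gradient} along the segment between the two plans bounds it by
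\[
C\sum_k\left(\gamma^k+\gamma^{N-k}+\Gamma_k(\mathbf u)\right)\|u_k-v\|.
\]
Use $\|u_k-v\|\leq\sum_j\|\Delta_j\|$ for the first two terms and $\|u_k-v\|\leq C$ for the third. This proves (b).

\textbf{Part III. }
For an $\eta$-close plan, put $S_k:=\sum_j\partial g_k/\partial u_j$. For a unit vector $a$, $S_ka$ is the output of~\eqref{eq:variation} with $\dot u_k\equiv a$ and $\dot x_0=0$, $\dot p_N=0$, $\dot d=0$. If the coefficients are frozen at the steady state of $\hat v$, then~\eqref{eq:variation} has the constant solution $(\partial_ux_s\,a,\ \partial_u\lambda\,a,\ \nabla^2\varphi(\hat v)a)$.

Inequality~\eqref{eq:fading} and the adjoint equation give
\[
\|x_k-x_s(\hat v)\|\leq C\eta,\qquad\|p_k-\lambda(\hat v,d^\circ)\|\leq C\eta+C\rho^{N-k}.
\]
Hence $A_k,B_k$ differ from their frozen values by at most $C\eta$. By uniform continuity, $M^k$ differs by at most $\omega(\eta)+C\rho^{N-k}$. We subtract the two solutions and enlarge $\omega$ as needed. The difference in $\dot x_k$ is at most $\omega(\eta)+C\rho^k$. The difference in $\dot p_k$ is at most $\omega(\eta)+C\rho^k+C(N-k+1)\rho^{N-k}$. Thus
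\[
\|S_k-\nabla^2\varphi(\hat v)\|\leq\omega(\eta)+C(\gamma^k+\gamma^{N-k}).
\]
To obtain (c), integrate the derivative of $g_k$ along the segment between the two plans, write $\delta_j=\delta_k+(\delta_j-\delta_k)$, and use~\eqref{eq:increments}.
\end{proof}

\subsection{Optimal plans}
Set $u_k:=u_{N-1}$ for $k\geq N$, so that $\Delta_k=0$ for these $k$. An optimal plan satisfies
\begin{align}
\label{eq:VI}
\langle g_k+2R(\Delta_k-\Delta_{k+1}),\,u-u_k\rangle\geq0\qquad\forall u\in\U,\quad0\leq k<N.
\end{align}

\begin{lemma}
\label{lem:slow}
Every optimal plan satisfies $\|\Delta_k\|\leq CL/R$.
\end{lemma}
\begin{proof}
The choice $u=(u_{k-1}+u_{k+1})/2$ in~\eqref{eq:VI} gives $\|\Delta_{k+1}-\Delta_k\|\leq\|g_k\|/(2R)\leq C/R$. Since $\Delta_N=0$, we get $\|\Delta_k\|\leq CN/R$. For $q=\lceil\sqrt R\rceil$, we also get
\[
q\|\Delta_k\|\leq\|u_{k+q-1}-u_{k-1}\|+Cq^2/R\leq C.\qedhere
\]
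\end{proof}

The next estimate will give a turnpike bound, a contraction property and the accuracy of the limit.

\begin{lemma}
\label{lem:weighted}
Given $c_1,C_1>0$, there is $\alpha_0\in(0,1]$ such that the following holds for large $L$, with $\alpha:=\alpha_0/\sqrt R$. Let $\delta_{-1},\dots,\delta_{N-1}$ be vectors, and put $D_k:=\delta_k-\delta_{k-1}$ for $0\leq k<N$ and $D_N:=0$. Suppose that numbers $b_k\geq0$ satisfy
\begin{align}
\label{eq:hyp}
2R\langle D_k-D_{k+1},\delta_k\rangle+c_1\|\delta_k\|^2\leq C_1\|\delta_k\|\left(e_k(\delta)+b_k\right),\qquad0\leq k<N.
\end{align}
Then all positive weights with $|\log(w_{k+1}/w_k)|\leq\alpha$ satisfy
\begin{align}
\label{eq:weighted}
2Rw_0\langle D_0,\delta_0\rangle+c\sum_kw_k\|\delta_k\|^2+cL\max_kw_k\|\delta_k\|^2\leq C\sum_kw_kb_k\|\delta_k\|,
\end{align}
where $k$ ranges from $0$ to $N-1$. In particular, if $b_k=\gamma^kb'+\gamma^{N-k}b''+b'''$ with $b',b'',b'''\geq0$, then
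\begin{align}
\label{eq:first}
(R+cL)\|\delta_0\|^2\leq R\|\delta_{-1}\|^2+\frac CL\left((b')^2+e^{-\alpha N}(b'')^2\right)+CL(b''')^2.
\end{align}
\end{lemma}
\begin{proof}
Put $P_0:=\sum_kw_k\|\delta_k\|^2$ and $P_1:=R\sum_{k\geq1}w_k\|D_k\|^2$. For large $L$, we have $\alpha\leq1/2$ and $\gamma e^\alpha\leq\sqrt\gamma$.

Each index $k$ lies in a window of $q=\lfloor L\rfloor$ consecutive indices of the horizon. On this window the weights differ by at most a factor $e$, and
\[
\|\delta_k\|^2\leq\frac2q\sum_j\|\delta_j\|^2+2q\sum_{j\geq1}\|D_j\|^2,
\]
with both sums over the window. Since $q\leq R/L$,
\begin{align}
\label{eq:sup}
L\max_kw_k\|\delta_k\|^2\leq C(P_0+P_1).
\end{align}

Multiply~\eqref{eq:hyp} by $w_k$ and sum. After summation by parts, the first term becomes
\begin{align*}
&2Rw_0\langle D_0,\delta_0\rangle+2R\sum_{k\geq1}\left(w_{k-1}\|D_k\|^2+(w_k-w_{k-1})\langle D_k,\delta_k\rangle\right)\\
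&\qquad\geq2Rw_0\langle D_0,\delta_0\rangle+P_1-4\alpha_0\sqrt{P_0P_1}.
\end{align*}
Young's convolution inequality and~\eqref{eq:sup} give
\[
\sum_kw_k\|\delta_k\|e_k(\delta)\leq C\max_kw_k\|\delta_k\|^2+C\sqrt{P_0P_1/R}\leq C(P_0+P_1)/L.
\]
Choosing $\alpha_0$ small and $L$ large, and using~\eqref{eq:sup} again, proves~\eqref{eq:weighted}.

For~\eqref{eq:first}, take $w_k=e^{-\alpha k}$, so that $\sum_kw_k\leq CL$. The right side of~\eqref{eq:weighted} is then at most
\[
C\left(b'+e^{-\alpha N/2}b''\right)\max_k\sqrt{w_k}\|\delta_k\|+Cb'''\sqrt{LP_0}.
\]
The claim follows from Young's inequality and $2\langle D_0,\delta_0\rangle\geq\|\delta_0\|^2-\|\delta_{-1}\|^2$.
\end{proof}

As a first application, consider an optimal plan and $\delta_k=u_k-u^*(d)$. Take $u=u^*(d)$ in~\eqref{eq:VI}, and use~\eqref{eq:star} and~\eqref{eq:gradient}. This gives~\eqref{eq:hyp} with
\begin{align}
\label{eq:forcing}
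b_k=\gamma^k\|x-x_s(u^*(d))\|+\gamma^{N-k}+\chi_k,
\end{align}
where $\chi_k=1$ if $\|\delta_k\|>\eta_0$, and $\chi_k=0$ otherwise.

\subsection{Value function}
Define $W(x,v,d):=V(x,v,d)-N\varphi^*(d)$.

\begin{lemma}
\label{lem:value}
(a) For large $L$, every optimal plan satisfies
\begin{align}
\label{eq:W}
\frac12\sum_k\left(\varphi(u_k,d)-\varphi^*(d)\right)-C\leq W(x,v,d)\leq C+CL\|v-u^*(d)\|.
\end{align}
(b) For each $\eta>0$ there is $\kappa>0$ such that, for large $L$, the bound $W\leq\kappa L$ implies $\|u_k-u^*(d)\|\leq\eta$ for every optimal plan and $-1\leq k<N$.\\
(c) For large $L$, $W$ has Lipschitz constant $C$ in $x$ and $CL$ in $d$.
\end{lemma}
\begin{proof}
Write $u^*=u^*(d)$ and $\delta_k=u_k-u^*$.

\textbf{Part I. }
Consider the rotated cost $\tilde\ell(x,u):=\ell(x,u,d)+\lambda(u^*,d)^\top(f(x,u)-x)$. It equals $\varphi(u,d)$ at steady states, and its gradient in $x$ vanishes at $(x_s(u^*),u^*)$. With $s_k:=x_k-x_s(u_k)$, we obtain from~\eqref{eq:growth}
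\begin{align*}
\tilde\ell(x_k,u_k)-\varphi^*(d)&\geq\varphi(u_k,d)-\varphi^*(d)-C(\|\delta_k\|+\|s_k\|)\|s_k\|\\
&\geq\tfrac12\left(\varphi(u_k,d)-\varphi^*(d)\right)-C\|s_k\|^2.
\end{align*}
By~\eqref{eq:fading} and~\eqref{eq:increments}, $\|s_k\|\leq C\gamma^k+C\Gamma_k(\mathbf u)$. Hence $\sum_k\|s_k\|^2\leq C+C\sum_k\|\Delta_k\|^2$. The sums of $\tilde\ell$ and $\ell$ differ by a bounded telescoping term. This proves the lower bound for large $R$.

The constant plan gives $W(x,u^*,d)\leq C$. Keeping an optimal plan and changing only $v$, Lemma~\ref{lem:slow} gives
\[
V(x,v',d)\leq V(x,v,d)+CL\|v'-v\|+R\|v'-v\|^2.
\]
Applying this on finer and finer subdivisions of the segment from $u^*$ to $v$ proves the upper bound.

\textbf{Part II. }
Suppose $\|\delta_k\|>\eta$ for some $k\geq-1$. We have $\|\Delta_j\|\leq C/L$ and $N\geq L$. Thus, for large $L$, at least $c_\eta L$ indices $0\leq j<N$ with $|j-k|\leq L/2$ satisfy $\|\delta_j\|\geq\eta/2$, where $c_\eta>0$ depends on $\eta$. Statement (b) follows from~\eqref{eq:growth} and~\eqref{eq:W}.

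\textbf{Part III. }
The bound in $x$ follows from $\|\nabla_xF\|\leq C$. In $d$, the functions $V$ and $\varphi^*$ are Lipschitz and hence differentiable almost everywhere. At such points, their gradients are those of the objectives at any minimizer. With~\eqref{eq:fading},
\[
\|\nabla_dW\|\leq\sum_k\|\nabla_d\ell(x_k,u_k,d)-\nabla_d\ell(x_s(u^*),u^*,d)\|\leq C+C\sum_k\|\delta_k\|.
\]
It remains to show $\sum_k\|\delta_k\|\leq CL$.

Among the indices with $\chi_k=1$, choose a maximal set $\mathcal I$ with mutual distances greater than $L$. By~\eqref{eq:growth} and~\eqref{eq:W}, $\sum_k\|\delta_k\|^2\leq CL$. The count in Part~II therefore gives $|\mathcal I|\leq C$. Every index with $\chi_k=1$ is within distance $L$ of $\mathcal I$.

Fix $j$ and apply~\eqref{eq:weighted} with~\eqref{eq:forcing} and $w_k=e^{-\alpha|k-j|}$. Since $R\|\Delta_0\|\leq CL$ and $\alpha L\leq1$, we get
\[
\|\delta_j\|^2\leq C\sum_{i\in\mathcal I\cup\{0,N-1\}}e^{-\alpha|i-j|}.
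\]
Taking square roots and summing over $j$ gives $\sum_j\|\delta_j\|\leq C\min\{N,\sqrt R\}$.
\end{proof}

\section{Global convergence above the threshold}
\label{sec:above}
In this section, we fix $\tau>\tau_c$. If $u^\circ$ is the only stationary point, we also allow $\tau=0$. Section~\ref{sec:above_1} gives two properties of the MPC law, and Section~\ref{sec:above_2} proves the main theorem.

\subsection{Properties of the MPC law}
\label{sec:above_1}
The first lemma is where the threshold enters. It says that the controller can only slow down near the optimum.

\begin{lemma}
\label{lem:move}
For each $\eta>0$ there is $\sigma\in(0,1]$ with the following property. Let $L\geq1/\sigma$, $N\geq\tau\sqrt R$ and $\|d-d^\circ\|\leq\sigma$. If an optimal plan has $\|\Delta_0\|\leq\sigma L/R$, then $\|v-u^\circ\|\leq\eta$.
\end{lemma}
\begin{proof}
Otherwise, there is a sequence of counterexamples with $\sigma\to0$, $v\to\hat v\neq u^\circ$ and $N/\sqrt R\to\hat\tau\in[\tau,\infty]$. All limits refer to this sequence.

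\textbf{Part I. }
Take $u=u_{k+1}$ in~\eqref{eq:VI}. With~\eqref{eq:gradient} and Lemma~\ref{lem:slow}, we get
\begin{align*}
R\left(\|\Delta_{k+1}\|^2-\|\Delta_k\|^2\right)&\leq2R\langle\Delta_{k+1}-\Delta_k,\Delta_{k+1}\rangle\leq\langle g_k,\Delta_{k+1}\rangle\\
&\leq\varphi(u_{k+1},d)-\varphi(u_k,d)+C\left(\gamma^k+\gamma^{N-k}+L/R\right)L/R.
\end{align*}
Summation gives $\varphi(u_k,d)\geq\varphi(v,d)-R\|\Delta_0\|^2-C(1+kL/R)L/R$. Hence, for each fixed $S$,
\begin{align}
\label{eq:level}
\varphi(u_k,d)\geq\varphi(v,d)-o(L^2/R)\qquad\text{uniformly for }0\leq k\leq\min\{SL,N-1\}.
\end{align}
If $\hat\tau=\infty$, then $L^2=R$ and $N>SL+1$ eventually. Inequalities~\eqref{eq:W} and~\eqref{eq:level} give $\varphi(\hat v)-\varphi(u^\circ)\leq C/S$ for every $S$, a contradiction.

\textbf{Part II. }
If $\hat\tau<\infty$, then~\eqref{eq:level} covers the whole horizon, and $\sum_k\|\Delta_k\|=o(NL^2/R)$. By optimality and~\eqref{eq:reduced}, every plan $\mathbf u'$ satisfies
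\begin{align}
\label{eq:competitor}
\sum_k\left(\varphi(u_k',d)-\varphi(v,d)+R\|\Delta_k'\|^2+C\|\Delta_k'\|\right)\geq-o(NL^2/R).
\end{align}

Suppose $\hat\tau>0$. Then $\hat\tau>\tau(\hat v)$, by the choice of $\tau$ if $\hat v$ is stationary and by Proposition~\ref{prop:tau}(c) otherwise. Choose a path $z$ from $\hat v$ with $I_{\hat\tau}(z)<0$. Let $u_k'$ be the projection of $z((k+1)\hat\tau/N)+v-\hat v$ onto $\U$. Then
\[
\sum_k\|\Delta_k'\|=O(1),\qquad\sum_k\|\Delta_k'\|^2\leq\frac{\hat\tau}N\int_0^{\hat\tau}\|\dot z\|^2ds.
\]
Dividing~\eqref{eq:competitor} by $\sqrt R$ and passing to the limit gives $I_{\hat\tau}(z)\geq0$, a contradiction.

Suppose $\hat\tau=0$. Then $\tau=0$, so $\hat v$ is not stationary, and $L=N$ eventually. Fix $u\in\U$ and $s>0$, and take $u_k'=v+s(k+1)(N/R)(u-v)$. This plan is eventually feasible because $N^2/R\to0$. Dividing~\eqref{eq:competitor} by $N^3/R$ gives in the limit
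\[
\frac s2\langle\nabla\varphi(\hat v),u-\hat v\rangle+s^2\|u-\hat v\|^2\geq0.
\]
Letting $s\to0$ shows that $\hat v$ is stationary, a contradiction.
\end{proof}

The second lemma shows that constraints with nonzero multipliers become active in finite time.

\begin{lemma}
\label{lem:active}
Let $\hat v$ be stationary. There are $\eta,\mu>0$ and $K\in\mathbb N$ such that every optimal plan that is $\eta$-close to $\hat v$ satisfies
\[
|u_{k,i}-\hat v_i|\leq\left(|u_{k-1,i}-\hat v_i|-\mu/R\right)_+,\qquad i\in A(\hat v),\quad0\leq k\leq N-K.
\]
\end{lemma}
\begin{proof}
After a shift and reflection, $\hat v_i=0$ is the lower bound and $\partial_i\varphi(\hat v)>0$. By~\eqref{eq:gradient}, $\|g_k-\nabla\varphi(\hat v)\|\leq C\eta+C\gamma^{N-k}$. For small $\eta$ and $\mu$, the upper bound is inactive, and $g_{k,i}\geq2\mu$ except for a bounded number of final indices. Since $g_k$ is bounded, we can choose $K$ with $\sum_{j=k}^{k'-1}g_{j,i}\geq2\mu$ whenever $k\leq N-K$ and $k<k'\leq N$.

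Suppose $u_{k,i}>0$. Let $k'$ be the first later index with $u_{k',i}=0$, or $k'=N$ if there is none. In both cases, $\Delta_{k',i}\leq0$. For $k\leq j<k'$, condition~\eqref{eq:VI} gives $g_{j,i}+2R(\Delta_{j,i}-\Delta_{j+1,i})=0$. Summation yields $\Delta_{k,i}\leq-\mu/R$.
\end{proof}

\subsection{Theoretical analysis}
\label{sec:above_2}
\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:stable} and~\ref{ass:optimum} hold. Let $\tau>\tau_c$, or let $\tau=0$ if $u^\circ$ is the only stationary point. Then there are $L_0,\varepsilon_0,c,C>0$ such that the following holds whenever
\[
L=\min\{N,\sqrt R\}\geq L_0,\qquad N\geq\tau\sqrt R,
\]
and Assumption~\ref{ass:mismatch} holds with $\varepsilon\leq\varepsilon_0$. There is $\bar u\in\U$, with $\bar x:=x_s(\bar u)$ and $\bar d:=\mathcal D(\bar u,\bar u,\dots)$, that has the following properties.
\begin{enumerate}[label=(\alph*)]
\item (Global convergence) Every solution satisfies
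\[
\|u(t)-\bar u\|+\|x(t)-\bar x\|+\|d(t)-\bar d\|\leq M(1-cL/R)^t,
\]
with a constant $M$ that depends on the solution.
\item (Stability) If $\vartheta:=\|x(0)-\bar x\|+\|u(-1)-\bar u\|+\|d(0)-\bar d\|+\sup_t\|r(t)\|\leq c/R$, then $\|u(t)-\bar u\|\leq C\vartheta$ for all $t$.
\item (Near optimality) We have $\|\bar u-u^*(\bar d)\|\leq Ce^{-cN/\sqrt R}/L$.
\item (Exact regulation) Suppose $\ell$ is given by~\eqref{eq:tracking} and the plant has a zero-error steady state, i.e., $h(x_s(u),u)+\mathcal D(u,u,\dots)=0$ for some $u\in\U$. Then $y(t)\to0$ exponentially.
\end{enumerate}
\end{theorem}
\begin{proof}
We first prove a contraction property near the optimum. Then we show that every solution reaches the region where it holds, and finally we derive (a)--(d). We may take $\varepsilon=\varepsilon_0$. Abbreviate $A=A(u^\circ)$.

\textbf{Part I. }
Choose $c_1>0$ with $\delta^\top\nabla^2\varphi(u^\circ)\delta\geq2c_1\|\delta\|^2$ whenever $\delta_A=0$. Fix $\eta\leq\eta_0/2$ so small that $\omega(\eta)\leq c_1$ and Lemma~\ref{lem:active} applies to $u^\circ$. We require $L_0\geq K$. Call an optimal plan \emph{local} if it is $\eta$-close to $u^\circ$ and $u_{k,A}=u^\circ_A$ for $0\leq k\leq N-K$.

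Let $\delta$ be the difference of two local plans. Testing~\eqref{eq:VI} for each plan with the other one gives
\begin{align}
\label{eq:monotone}
\langle g_k-g_k'+2R(D_k-D_{k+1}),\delta_k\rangle\leq0.
\end{align}
By~\eqref{eq:hessian}, this implies~\eqref{eq:hyp} with $b_k=\gamma^k\|x-x'\|+\|d-d'\|$. For $k>N-K$, the Hessian term need not be positive, but it is absorbed by the term $\gamma^{N-k}\|\delta_k\|$ in $e_k(\delta)$. Thus~\eqref{eq:first} gives
\begin{align}
\label{eq:contraction}
(R+c_2L)\|u_0-u_0'\|^2\leq R\|v-v'\|^2+\frac{C_2}L\|x-x'\|^2+C_2L\|d-d'\|^2
\end{align}
for large $L$, with fixed constants $c_2,C_2>0$.

\textbf{Part II. }
By~\eqref{eq:fading}, there is $\eta_1\in(0,\eta]$ with the following property: if the inputs eventually stay within $\eta_1$ of $u^\circ$, then the state eventually stays within $\eta/2$ of $x_s(u^\circ)$. Let $\kappa$ be given by Lemma~\ref{lem:value}(b) for $\eta_1/2$.

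By~\eqref{eq:W} and Lemma~\ref{lem:static}, we can fix $\eta_2>0$ such that, for large $L_0$, small $\varepsilon_0$, $x\in\X$ and $\|d-d^\circ\|\leq2\varepsilon_0$,
\begin{align}
\label{eq:impl_1}
\|v-u^\circ\|\leq2\eta_2\ &\Longrightarrow\ W(x,v,d)\leq\kappa L-1,\\
\label{eq:impl_2}
W(x,v,d)\leq\kappa L\ &\Longrightarrow\ \|u_k-u^\circ\|\leq\eta_1\text{ for all optimal plans and }k\geq-1.
\end{align}
Let $\sigma$ be given by Lemma~\ref{lem:move} for $\eta_2$, and require $2\varepsilon_0\leq\min\{\sigma,\eta\}$.

Consider a solution. For large $t$, we have $x(t)\in\X$ and $\|d(t)-d^\circ\|\leq2\varepsilon_0$. Lemma~\ref{lem:slow}, \eqref{eq:fading} and~\eqref{eq:bias} then give, again for large $t$,
\[
\|x(t+1)-x(t)\|\leq CL/R,\qquad\|d(t+1)-d(t)\|\leq C\varepsilon_0L/R.
\]
We reuse the optimal plan of time $t$ \emph{without shifting it}. With previous input $u(t)$, its first increment vanishes, and hence
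\[
V(x(t),u(t),d(t))\leq V(x(t),u(t-1),d(t))-R\|u(t)-u(t-1)\|^2.
\]
For $W(t):=W(x(t),u(t-1),d(t))$, Lemma~\ref{lem:value}(c) now yields
\begin{align}
\label{eq:descent}
W(t+1)\leq W(t)-R\|u(t)-u(t-1)\|^2+C\left(1/L+\varepsilon_0\right)L^2/R.
\end{align}
Choose $L_0,\varepsilon_0$ with $C(1/L_0+\varepsilon_0)\leq\sigma^2/2$. At each large $t$, one of two cases occurs.
\begin{itemize}
\item If $\|u(t)-u(t-1)\|>\sigma L/R$, then $W$ decreases by at least $\sigma^2L^2/(2R)$.
\item Otherwise, Lemma~\ref{lem:move}, \eqref{eq:impl_1} and~\eqref{eq:descent} give $W(t+1)\leq\kappa L$.
\end{itemize}
Since $W\geq-C$, the second case must occur at some time. From then on, $W(t)\leq\kappa L$. By~\eqref{eq:impl_2} and the choice of $\eta_1$, all optimal plans are eventually $\eta$-close to $u^\circ$. Lemma~\ref{lem:active} with $k=0$ shows that $u_A(t)=u^\circ_A$ after finitely many further steps. By the same lemma, all later plans are local.

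\textbf{Part III. }
For two solutions, put $a(t):=\|u(t)-u'(t)\|$. Insert~\eqref{eq:fading} and~\eqref{eq:bias} into~\eqref{eq:contraction}. By the Cauchy--Schwarz inequality, we get for large $t$
\[
(R+c_2L)a(t)^2\leq Ra(t-1)^2+C\left(1/L+\varepsilon_0^2L\right)\sum_{0\leq j<t}\rho^{t-j}a(j)^2+M_0\rho^t,
\]
where $M_0$ depends on the solutions. Let $\beta:=(R+c_2L/2)/(R+c_2L)$. For large $L_0$, we have $\gamma\leq\beta\leq1-c_2L/(4R)$.

Suppose $a(j)^2\leq M_1\beta^j$ for all $j<t$. Then the sum is at most $CM_1\beta^{t-1}$. For large $L_0$ and small $\varepsilon_0$, the right side is therefore at most $M_1\beta^{t-1}(R+c_2L/4)+M_0\rho^t$. For large $M_1$, this gives $a(t)^2\leq M_1\beta^t$. By induction, the bound holds for all $t$.

Applied to a solution and its shift, this bound shows that $u(t)$ converges with rate $\sqrt\beta$. Applied to any two solutions, it shows that the limit $\bar u$ is the same. The bounds for $x$ and $d$ follow from~\eqref{eq:fading} and~\eqref{eq:bias}, which proves (a).

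In the situation of (d), the zero-error steady state is itself a solution, since the constant plan has zero cost. Hence it is the common limit, and $y(t)=h(x(t),u(t))+d(t+1)\to0$ exponentially.

\textbf{Part IV. }
A limit point of the optimal plans along a solution is a local plan for $(\bar x,\bar u,\bar d)$ with $u_0=\bar u$. For this plan, let $\delta_k=u_k-u^*(\bar d)$. Then $\delta_0=\delta_{-1}$ and $\|\bar x-x_s(u^*(\bar d))\|\leq C\|\delta_0\|$. For small $\varepsilon_0$, all $\chi_k$ vanish. Thus~\eqref{eq:forcing} and~\eqref{eq:first} give
\[
cL\|\delta_0\|^2\leq C\left(\|\delta_0\|^2+e^{-\alpha N}\right)/L.
\]
For large $L_0$, this proves (c).

\textbf{Part V. }
By Lemma~\ref{lem:move}, $\|\bar u-u^\circ\|\leq\eta_2$. Moreover, $\bar u_A=u_A^\circ$, $\|\bar x-x_s(u^\circ)\|\leq\eta/2$ and $\|\bar d-d^\circ\|\leq\varepsilon_0$. Put $C_3^2:=\max\{1,4C_2/c_2\}$, and suppose $\|u(j)-\bar u\|\leq C_3\vartheta$ for all $j<t$. Then
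\[
\|x(t)-\bar x\|\leq CC_3\vartheta,\qquad\|d(t)-\bar d\|\leq(1+C\varepsilon_0C_3)\vartheta.
\]
If $\vartheta\leq c/R$ with $c$ small, then~\eqref{eq:impl_1}, \eqref{eq:impl_2} and Lemma~\ref{lem:active} show that the plan at time $t$ is local. Comparing it with the plan of Part~IV through~\eqref{eq:contraction} gives
\[
(R+c_2L)\|u(t)-\bar u\|^2\leq\left(R+C(1/L+\varepsilon_0^2L)+c_2L/2\right)C_3^2\vartheta^2.
\]
For large $L_0$ and small $\varepsilon_0$, we obtain $\|u(t)-\bar u\|\leq C_3\vartheta$. Induction proves (b).
\end{proof}

\subsection{Discussion}
\begin{remark}
(Why short horizons suffice) The usual shifted candidate pays for one additional stage at the end of the horizon. This cost is small only if the plan has nearly converged, which takes of order $\sqrt R$ steps. The unshifted candidate in~\eqref{eq:descent} adds no stage. It pays only for the motion of $x$ and $d$, and this cost is small relative to $L^2/R$ for every ratio $N/\sqrt R$.
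\end{remark}

\begin{remark}
(Performance on the plant) The steady-state cost of the plant is $\varphi_p(u):=\varphi(u,\mathcal D(u,u,\dots))$. It satisfies $|\varphi_p(u)-\varphi(u,\bar d)|\leq C\varepsilon\|u-\bar u\|$. With~\eqref{eq:growth} and Theorem~\ref{thm:main}(c), we obtain
\[
\varphi_p(\bar u)-\min_{u\in\U}\varphi_p(u)\leq C\left(e^{-cN/\sqrt R}/L+\varepsilon^2\right).
\]
For unreachable references, a horizon-dependent error is to be expected even with an exact model, compare~\cite{zanon}.
\end{remark}

\section{Nonoptimal equilibria below the threshold}
\label{sec:below}
This section shows that $\tau_c$ cannot be lowered if the stationary points are nondegenerate. We use an exact model, i.e., $d(t)\equiv d^\circ$.

\begin{theorem}
\label{thm:converse}
Let Assumptions~\ref{ass:stable} and~\ref{ass:optimum} hold. Let $\hat v\neq u^\circ$ be a nondegenerate stationary point, and let $0<\tau<\tau(\hat v)$. Then there is $L_0$ such that the following holds whenever $L\geq L_0$ and $N\leq\tau\sqrt R$. There is $\bar v\in\U$ with $\|\bar v-\hat v\|\leq L^{-1/2}$ such that the optimal plan for $(x_s(\bar v),\bar v,d^\circ)$ is unique and starts with $\bar v$. Thus $\bar v$ is an equilibrium of the nominal closed loop.

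In particular, if all stationary points are nondegenerate, such a point $\hat v$ exists for every $\tau\in(0,\tau_c)$.
\end{theorem}
\begin{proof}
We show that the MPC law is continuous near $\hat v$ and then apply Brouwer's theorem. Let $A=A(\hat v)$, with complement $B$, and $H=H(\hat v)$. For large $L$, the set
\[
\mathbb B:=\{v\mid v_A=\hat v_A,\ \|v-\hat v\|\leq L^{-1/2}\}
\]
lies in $\U$. We consider optimal plans for $(x_s(v),v,d^\circ)$ with $v\in\mathbb B$. All limits are for $L\to\infty$, uniformly over these plans and over $N\leq\tau\sqrt R$.

\textbf{Part I. }
We claim that $\max_k\|u_k-\hat v\|\to0$. Otherwise, take a sequence of counterexamples with $N/\sqrt R\to\hat\tau\leq\tau$. Lemma~\ref{lem:slow} gives $\|u_k-v\|\leq CN^2/R$, so $\hat\tau>0$.

Interpolate each plan linearly, with value $u_k$ at time $(k+1)\hat\tau/N$ for $-1\leq k<N$. These paths are uniformly Lipschitz. Hence a subsequence converges uniformly to a nonconstant path $z$ from $\hat v$. Comparison with the constant plan in~\eqref{eq:reduced} gives
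\[
\sum_k\left(\varphi(u_k)-\varphi(v)+R\|\Delta_k\|^2\right)\leq C\sum_k\|\Delta_k\|\leq C.
\]
Divide by $\sqrt R$ and use the weak lower semicontinuity of $\int\|\dot z\|^2$. This gives $I_{\hat\tau}(z)\leq0$, contrary to Proposition~\ref{prop:tau}(b).

The claim follows. For large $L$, Lemma~\ref{lem:active} then gives $u_{k,A}=\hat v_A$ for $k\leq N-K$.

\textbf{Part II. }
Fix $\tau_1\in(\tau,\tau(\hat v))$. Let $b$ be a unit eigenvector of $H$, extended by zeros. Apply Proposition~\ref{prop:tau}(b) to $z(s)=\hat v+\theta\sin(\pi s/(2\tau_1))b$ on $[0,\tau_1]$, and let $\theta\to0$. This shows that every eigenvalue $\lambda_j$ of $H$ satisfies
\begin{align}
\label{eq:eigen}
\lambda_j\geq-\pi^2/(2\tau_1^2).
\end{align}
Let $\delta$ be the difference of two optimal plans for the same $v$. Then $\delta_{-1}=0$. Put $P:=\sum_{k=0}^{N-1}\|D_k\|^2$. Summing~\eqref{eq:monotone} and using~\eqref{eq:hessian} and~\eqref{eq:eigen} gives
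\[
2RP\leq\left(\frac{\pi^2}{2\tau_1^2}+o(1)\right)\sum_k\|\delta_k\|^2+C\sum_k\|\delta_k\|e_k(\delta).
\]
As before, the last $K$ indices are absorbed in $e_k(\delta)$.

For $\delta_{-1}=0$, the discrete Wirtinger inequality~\cite{fan} states that
\[
4\sin^2\!\Big(\frac{\pi}{4N+2}\Big)\sum_{k=0}^{N-1}\|\delta_k\|^2\leq P.
\]
Together with $\|\delta_k\|^2\leq NP$, it also gives $\sum_k\|\delta_k\|e_k(\delta)\leq CNP$. Hence $2RP\leq(2\tau^2/\tau_1^2+o(1))RP$, and $P=0$ for large $L$.

The optimal plan is therefore unique, and so it depends continuously on $v\in\mathbb B$. If $B$ is empty, Part~I shows that $\bar v=\hat v$ has the required property.

\textbf{Part III. }
Suppose $B$ is nonempty. From now on, vectors are restricted to the coordinates in $B$. We claim that, for large $L$,
\begin{align}
\label{eq:inward}
\langle H\Delta_0,v-\hat v\rangle<0\qquad\text{whenever }\|v-\hat v\|=L^{-1/2}.
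\end{align}
Otherwise, take a sequence of counterexamples with $N/\sqrt R\to\hat\tau\in[0,\tau]$. Put $\delta_k:=u_k-\hat v$ and $M:=\max_{k\geq-1}\|\delta_k\|$. Then $M\to0$ and $NM\geq L^{1/2}\to\infty$.

The bounds on the coordinates in $B$ are inactive, so~\eqref{eq:VI} gives $2R\Delta_k=-\sum_{j=k}^{N-1}g_j$. By~\eqref{eq:gradient}, Lemma~\ref{lem:slow} and Part~I, we have $\sum_j\|g_j-H\delta_j\|\leq C+o(NM)$. Consequently,
\begin{align}
\label{eq:linearized}
\frac{2R}{NM}\Delta_k=-\frac1N\sum_{j=k}^{N-1}H\frac{\delta_j}M+o(1),\qquad\text{uniformly in }k.
\end{align}
Interpolate linearly with value $\delta_k/M$ at time $(k+1)/N$. By~\eqref{eq:linearized}, the slopes are bounded. A subsequence therefore converges uniformly to a function $\zeta$ on $[0,1]$ with
\[
\max_s\|\zeta(s)\|=1,\qquad\dot\zeta(s)=-\frac{\hat\tau^2}2\int_s^1H\zeta(s')\,ds'.
\]
In an orthonormal eigenbasis of $H$, we get $\zeta_j(s)=\zeta_j(1)\cosh\big(\hat\tau\sqrt{\lambda_j/2}\,(1-s)\big)$. For $\lambda_j<0$, the last factor is a cosine whose argument is less than $\pi/2$, by~\eqref{eq:eigen}. Thus each $\zeta_j$ vanishes identically or has a strict constant sign, and not all of them vanish. By~\eqref{eq:linearized} with $k=0$,
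\[
\frac{2R}{NM^2}\langle H\Delta_0,v-\hat v\rangle\to-\sum_j\lambda_j^2\,\zeta_j(0)\int_0^1\zeta_j(s)\,ds<0.
\]
This contradiction proves~\eqref{eq:inward}.

The continuous vector field $v\mapsto H\Delta_0$ thus points inward on the boundary of $\mathbb B$. By Brouwer's theorem, it has a zero $\bar v$. Since $H$ is nonsingular and $u_{0,A}=\hat v_A$, the optimal plan starts with $\bar v$.
\end{proof}

\section{Special cases}
\label{sec:special}
In this section, Assumption~\ref{ass:stable} holds and $\ell$ is the cost~\eqref{eq:tracking}. We write $y_s(u):=h(x_s(u),u)$ and denote its Jacobian by $G(u)$.

\subsection{Almost every reference}
The following condition is familiar from tracking MPC~\cite{limon}. Its relation to nonresonance is discussed in~\cite[Sec.~IV]{KMA}.

\begin{assumption}
\label{ass:tracking}
(Regular steady-state map) The map $y_s$ is injective on $\U$, and $G(u)$ has full column rank for all $u\in\U$.
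\end{assumption}

\begin{proposition}
\label{prop:generic}
Let Assumption~\ref{ass:tracking} hold. For Lebesgue almost every $d^\circ\in\mathbb R^p$, Assumption~\ref{ass:optimum} holds and all stationary points are nondegenerate.
\end{proposition}
\begin{proof}
After a linear change of output coordinates, $Q=I$. The function $\varphi^*$ is locally Lipschitz and hence differentiable almost everywhere. At such a point $d$, its gradient equals $2(y_s(u)+d)$ for every minimizer $u$. By injectivity, the minimizer is unique.

Consider a relatively open face $\mathcal F$ of $\U$ with free coordinates $B$, and an index set $B'\supseteq B$. Let $G_{B'}$ collect the corresponding columns of $G$. The set
\[
\mathcal M:=\{(u,q)\in\mathcal F\times\mathbb R^p\mid G_{B'}(u)^\top q=0\}
\]
is a $C^1$ manifold of dimension $p+|B|-|B'|$. Define $\Psi(u,q):=q-y_s(u)$ on $\mathcal M$. The points of $\Psi^{-1}(d^\circ)$ correspond to the points of $\mathcal F$ with $\nabla_{B'}\varphi=0$.

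If $B'\neq B$, the image of $\Psi$ is a null set. Outside these finitely many images, no stationary point has a coordinate at a bound with zero partial derivative.

If $B'=B$, almost every $d^\circ$ is a regular value of $\Psi$, by Sard's theorem. A null vector $a\neq0$ of $H(u)$ would give a tangent vector $(a,G_B(u)a)$ in the kernel of the derivative of $\Psi$. Hence $H(u)$ is nonsingular. At the minimizer it is also positive semidefinite, and thus positive definite.
\end{proof}

Under Assumption~\ref{ass:tracking}, Theorems~\ref{thm:main} and~\ref{thm:converse} therefore identify $\tau_c$ as the exact asymptotic threshold for almost every reference, reachable or not.

\subsection{One horizon for all weights and references}
\begin{corollary}
\label{cor:convex}
Let Assumption~\ref{ass:tracking} hold. Suppose that the model is linear, or that $m=p$ and $y_s(\U)$ is convex. For every compact set of offsets $d^\circ$, there are common constants $L_0,\varepsilon_0$ such that the conclusions of Theorem~\ref{thm:main} hold for all $N\geq L_0$, all $R\geq L_0^2$ and all mismatches of level $\varepsilon\leq\varepsilon_0$.
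\end{corollary}
\begin{proof}
We show that, for every $d^\circ$, Assumption~\ref{ass:optimum} holds and $u^\circ$ is the only stationary point. For a linear model, this follows from strong convexity of $\varphi$.

In the second case, we use the following fact. If $\langle G(v)^\top q,u-v\rangle\geq0$ for all $u\in\U$, then $v$ minimizes $q^\top y_s$ on $\U$. Indeed, the segment from $y_s(v)$ to any $y\in y_s(\U)$ is the image of a curve in $\U$ with initial velocity $G(v)^{-1}(y-y_s(v))$. Hence $q^\top(y-y_s(v))\geq0$.

For stationary $v$, take $q=Q(y_s(v)+d^\circ)$. The fact shows that $y_s(v)$ is the $Q$-projection of $-d^\circ$ onto $y_s(\U)$. Hence $v=u^\circ$ is unique.

Next, let $v'$ lie in the relative interior of the face $\{u\in\U\mid u_A=u^\circ_A\}$, where $A=A(u^\circ)$. Put $q':=G(v')^{-\top}\nabla\varphi(u^\circ)$. By the same fact, $v'$ minimizes $q'^\top y_s$. Thus the Hessian of this function in the coordinates $B$ outside $A$ is positive semidefinite at $v'$. Letting $v'\to u^\circ$ gives $H(u^\circ)\succeq2G_B(u^\circ)^\top QG_B(u^\circ)\succ0$.

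Theorem~\ref{thm:main} thus applies with $\tau=0$ at each $d^\circ$. Cover the compact set by finitely many balls of radius $\varepsilon_0(d^\circ)/2$. Then take the smallest radius as $\varepsilon_0$ and the largest of the constants $L_0$.
\end{proof}

\subsection{Periodic exogenous signals}
\label{sec:periodic}
Suppose that plant and model are driven by $T$-periodic signals. Take the model state at the start of each period as the state, and stack the $T$ inputs and the $T$ biases of a period. This gives a time-invariant model of the form~\eqref{eq:model} with the box $\U^T$.

For this model, the regularization in~\eqref{eq:MPC} is $R\sum_k\|u_k-u_{k-T}\|^2$, which is that of~\cite[Sec.~IV]{KMA}. The horizon consists of $N$ periods, and the first $T$ inputs are applied. All results above hold under the corresponding assumptions on the stacked system. Steady states become $T$-periodic orbits, and $\varphi$ is the cost of one period. Unknown periodic references and output disturbances are contained in $d^\circ$.

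\section{Academic examples}
\label{sec:examples}
Both examples build on the non-minimum phase system in~\cite[Sec.~VI]{KMA}, with $Q=1$ and $d^\circ=0$.

\subsection{A minimal horizon is needed}
Let $f(x,u)=0.5x+u$, $h(x,u)=x-u$ and $\U=[-1,1]$. By Corollary~\ref{cor:convex}, all $N\geq L_0$ and $R\geq L_0^2$ achieve global regulation.

For $N=1$, the MPC law near the origin is $u=(x+Rv)/(1+R)$. The closed loop has the characteristic polynomial $z^2-1.5z+0.5R/(1+R)$, which is negative at $z=1$. Hence the origin is unstable for every $R$, and the lower bound on $N$ cannot be dropped.

\subsection{An explicit threshold}
Replace $u$ by $\sqrt{2-u^2}$ in $f$ and $h$, and let $\U=[-1/2,1]$. Then $\varphi(u)=2-u^2$. The reference is unreachable, and the optimum $u^\circ=1$ lies on the boundary. The other stationary points are $0$ and $-1/2$, and all three are nondegenerate.

Formula~\eqref{eq:tau_c} gives $\tau(0)=\pi/2$. For $v=-1/2$, write $E=2-a^2$ with $a\in(1/2,1]$, and put $\theta=1/(2a)$. Then
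\[
\frac{2\mathcal L(v,E)}{\varphi(v)-E}=\frac{2\int_{-1/2}^a\sqrt{a^2-s^2}\,ds}{a^2-1/4}=\frac{\pi/2+\arcsin\theta+\theta\sqrt{1-\theta^2}}{1-\theta^2}.
\]
This expression increases with $\theta$, so
\[
\tau_c=\frac{8\pi}9+\frac1{\sqrt3}\approx3.37.
\]
For large $N$ and $R$, every solution converges to an almost optimal input if $N\geq3.4\sqrt R$. If $N\leq3.3\sqrt R$, the input $-1/2$ is a closed-loop equilibrium.

\section{Conclusion}
\label{sec:conclusion}
For smooth stable models with box input constraints and a regular optimum, we have characterized when MPC with incremental input regularization converges globally to a nearly optimal steady state. For large $N$ and $R$, the ratio $N/\sqrt R$ has to exceed the number $\tau_c$ in~\eqref{eq:tau_c} by a margin. This condition is sufficient under error feedback, small mismatch and unreachable references. It cannot be lowered if the stationary points are nondegenerate, and it disappears if the optimum is the only stationary point.

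The constants $L_0$ and $\varepsilon_0$ are not explicit, and the case $N/\sqrt R\to\tau_c>0$ is open. Unlike the nominal results of~\cite{KMA}, ours do not cover unstable plants, hard state constraints, or periodic problems that are solved with a fixed horizon at every sample.

\end{document}
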